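# The exact price of choosing between multi-class AUC criteria

Claude

*Autonomous unpublished manuscript*

**Highlights**

- We find how much $AUC_M$ can be lost by maximizing $AUC_{macro}$, and the reverse, at every imbalance ratio.
- The worst-case loss from maximizing $AUC_M$ is the larger of the two.
- The whole worst-case trade-off between the two criteria is determined.
- Whatever the imbalance, one scorer comes within $(\sqrt2-1)e^{-\sqrt2}\approx0.1007$ of both optima, up to $2/K$ for $K$ classes. The constant is optimal.
- A closed-form extreme learning machine is given for a mixture of the two objectives.

**Abstract**

The Area Under the ROC Curve (AUC) has two common multi-class extensions: the average over class pairs, $AUC_M$, and the one-vs-all average, $AUC_{macro}$. Extreme learning machines (ELM) exist for both. This paper asks what is lost under one criterion by optimizing the other, and whether one scorer can serve both. First, we show that at imbalance ratio $R$ the worst-case $AUC_M$ regret of an $AUC_{macro}$-optimal scorer tends to $\frac{R+1}{2(R-1)}-\frac1{\ln R}$ as the number of classes $K$ grows. Second, we solve the reverse problem and find a strictly larger value. Third, we determine the whole trade-off between the two regrets. Both can always be kept below $(\sqrt2-1)e^{-\sqrt2}+2/K$, and no smaller constant works. Finally, for each fixed $K$ and unrestricted imbalance, the first worst-case regret is exactly $\frac12-\frac1{K(K-1)}$.

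**Keywords:** Multi-class AUC, Imbalanced datasets, Regret bounds, Extreme learning machine

## 1. Introduction

Binary AUC does not depend on the class priors. With more classes, the negatives of each one-vs-all subtask form a mixture, and its weights must be chosen. The measure $AUC_M$ of Hand and Till [1] uses equal weights, while $AUC_{macro}$ uses the priors.

Yang, Zhang, Lu, Zhang and Kalui [2] wrote both criteria as weighted averages of the same pairwise terms. They placed both in a unified objective and derived the algorithms $ELM_M^{AUC}$ and $ELM_{macro}^{AUC}$. They preferred $AUC_M$ because $AUC_{macro}$ gives little weight to comparisons against minor classes. In their experiments, $ELM_{macro}^{AUC}$ had significantly lower $AUC_M$ on 9 of 15 datasets.

The closest later work is Ref. [3]. It shows that one criterion equals 1 exactly when the other does, and gives an example in which they prefer different scorers. It also shows that the posterior under uniform priors maximizes $AUC_M$. Neither paper bounds the loss caused by optimizing the other criterion.

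Two other works are related. Lukasik et al. [4] characterize the optimal scorers of weighted sums of AUCs over several binary labels and prove their Pareto optimality. Ayalon and Cohen [5] prove that Smith's scheduling rule on one machine has ratio $\sqrt\alpha$ when processing times are distorted by a factor $\alpha$. Read as a ranking result, this controls the ratio of the losses within one subtask. The difference in multi-class AUC also depends on how the subtasks are coupled, since they share the same class distributions.

The loss persists with unlimited data. Take two inputs, three classes with distributions $(1,0)$, $(0.2,0.8)$ and $(0,1)$, and priors in the ratio $1:1:5$. The true posterior maximizes $AUC_{macro}$, yet its $AUC_M$ is $0.7$ while the optimum is $0.8$. We ask how large such a loss can be, and how much of it the free weights of the unified objective can remove. To our knowledge, neither question has been studied.

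Our contributions are as follows.

- We determine the worst-case loss in each direction for every imbalance ratio (Theorems 3 and 4).
- We determine the worst-case trade-off over all scorers (Theorem 5), in closed form when the imbalance is unrestricted (Theorem 6).
- We find the exact price of maximizing $AUC_{macro}$ for each fixed number of classes (Theorem 7).
- We give an ELM for the mixed objective, and show that the algorithms of Ref. [2] incur the worst-case losses on suitable training sets (Theorem 1 and Section 5).

The upper bounds of Theorems 3–6 hold for every $K$, with an extra term of $1/K$ or $2/K$. The lower bounds match them as $K\to\infty$.

Section 2 fixes the notation, and Section 3 presents the mixed objective and its algorithm. Section 4 contains the regret analysis, Section 5 evaluates the bounds, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notations

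A *problem* consists of $K\ge2$ class distributions $P_i$ and priors $\pi_i>0$. A *scorer* $s=(s_1,\dots,s_K)$ is a tuple of measurable real functions. The number $R>1$ always denotes a bound on the imbalance ratio.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $IR$ | imbalance ratio $\pi_{\max}/\pi_{\min}$ |
| $\mu$ | balanced mixture $\frac1K\sum_iP_i$ |
| $b_i$ | posterior under uniform priors, $\frac1K\,dP_i/d\mu$ |
| $q$ | $K\sum_i\pi_ib_i$, the density of the true input law with respect to $\mu$ |
| $X,X'$ | independent samples from $\mu$ |
| $f,f'$ | $f(X)$ and $f(X')$, for a function $f$ |
| $\sigma_i$ | $\operatorname{sgn}(s_i-s_i')$ |

Thus $\sum_ib_i=1$, $\mathbb Eb_i=1/K$ and $\mathbb Eq=1$. The true posterior is $K\pi_ib_i/q$. If $IR\le R$, then $1/R\le q\le R$.

### 2.2. The two criteria

Let $AUC(i|j)$ be the AUC of $s_i$ for $P_i$ against $P_j$, with ties counted as one half. Then

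$$AUC_M=\frac1{K(K-1)}\sum_{i}\sum_{j\ne i}AUC(i|j),\qquad AUC_{macro}=\frac1K\sum_i\sum_{j\ne i}\frac{\pi_j}{1-\pi_i}AUC(i|j).$$

The regrets $Reg_M(s)$ and $Reg_{macro}(s)$ are the amounts by which $s$ falls short of the respective maxima over all scorers.

### 2.3. A pointwise form of the regrets

For a positive function $f$, define

$$D_i^f=b_if'-b_i'f,\qquad \rho_{f,i}(s)=\tfrac14\mathbb E\big[|D_i^f|-\sigma_iD_i^f\big],\qquad \rho_f=\sum_i\rho_{f,i}.$$

In particular, $D_i^1$ and $\rho_1$ refer to the constant function $1$. The next lemma adapts the standard pairwise formula for ranking regret [6].

**Lemma 1.** *For $f\in\{1,q\}$ we have $0\le\rho_{f,i}\le1/K$. Moreover,*

$$\rho_1\le Reg_M=\tfrac K{K-1}\rho_1\le\rho_1+\tfrac1K,\qquad \rho_q\le Reg_{macro}\le\rho_q+\tfrac1K .$$

*Proof.* We have $AUC(i|j)-\frac12=\frac{K^2}2\mathbb E[b_ib_j'\sigma_i]$, and the right side vanishes for $j=i$. Let $w$ be a positive probability vector and $f=K\sum_jw_jb_j$. Exchanging $X$ and $X'$ gives

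$$\frac1K\sum_{j\ne i}w_j\Big(AUC(i|j)-\frac12\Big)=\frac14\mathbb E[\sigma_iD_i^f].\tag{1}$$

This is maximized by $s_i=b_i/f$, for which $\sigma_iD_i^f=|D_i^f|$. Hence $\rho_{f,i}=(1-w_i)e_i/K$, where $e_i\in[0,1]$ is the binary AUC regret of $s_i$ for $P_i$ against $\sum_{j\ne i}w_jP_j/(1-w_i)$. Therefore

$$0\le\frac1K\sum_ie_i-\rho_f=\frac1K\sum_iw_ie_i\le\frac1K.$$

Take $w$ uniform, and then $w=\pi$. □

## 3. Proposed algorithm

### 3.1. A mixed objective

For $\lambda\ge0$, let

$$J_\lambda(s)=\frac1K\sum_i\sum_{j\ne i}\Big(\frac1K+\lambda\pi_j\Big)AUC(i|j).$$

By Eq. (1), the sum $J_\lambda+\rho_1+\lambda\rho_q$ does not depend on $s$. Since $D_i^{1+\lambda q}=D_i^1+\lambda D_i^q$, the score

$$s_i^\lambda=\frac{b_i}{1+\lambda q}$$

minimizes $\rho_{1,i}+\lambda\rho_{q,i}$. So $s^\lambda$ maximizes $J_\lambda$, and

$$V(\lambda):=\min_s(\rho_1+\lambda\rho_q)=\frac14\sum_i\mathbb E\big[|D_i^1|+\lambda|D_i^q|-|D_i^{1+\lambda q}|\big].\tag{2}$$

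The quantity $V(\lambda)$ measures the unavoidable conflict between the criteria.

### 3.2. An extreme learning machine for the mixed objective

Suppose that class $j$ has $n_j$ of the $m$ training instances. We apply the least-squares objective of Ref. [2] with weights $a_j/(n_in_j)$, where $a_j=1/K+\lambda n_j/m$. With hidden features $\mathbf h$ and $s_i=\boldsymbol\beta^{(i)\top}\mathbf h$, the $i$th subtask minimizes

$$\sum_{j\ne i}\frac{a_j}{n_in_j}\sum_{y_n=i}\ \sum_{y_k=j}\big(1-s_i(\mathbf x_n)+s_i(\mathbf x_k)\big)^2+\frac{\|\boldsymbol\beta^{(i)}\|_2^2}{C}.$$

Setting the gradient to zero gives the following procedure.

**Algorithm 1: $ELM_\lambda^{AUC}$**

1. Generate the hidden layer at random.
2. Compute the mean $\bar{\mathbf h}_j$ and covariance $\mathbf S_j$ (normalized by $n_j$) of the hidden features in each class. Put $\boldsymbol\delta_{ij}=\bar{\mathbf h}_i-\bar{\mathbf h}_j$.
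3. For each $i$, output
$$\boldsymbol\beta^{(i)}=\Big(\frac{\mathbf I}C+\sum_{j\ne i}a_j\big(\mathbf S_i+\mathbf S_j+\boldsymbol\delta_{ij}\boldsymbol\delta_{ij}^\top\big)\Big)^{-1}\sum_{j\ne i}a_j\boldsymbol\delta_{ij}.$$

The next result is a finite form of the known consistency of the square loss [3, 7]. It connects the algorithms to Section 4.

**Theorem 1.** *Regard the training set as a problem, and suppose that its distinct inputs have linearly independent hidden feature vectors. For all sufficiently large $C$, the outputs of $ELM_\lambda^{AUC}$, $ELM_M^{AUC}$ and $ELM_{macro}^{AUC}$ maximize $J_\lambda$, $AUC_M$ and $AUC_{macro}$ respectively, over all scorers.*

*Proof.* Each subtask has a positive law $P$ and a negative law $N$, with $P(x)+N(x)>0$ at every training input. Up to a positive factor, its unregularized risk is

$$(1-\Delta)^2+\operatorname{Var}_Pf+\operatorname{Var}_Nf,\qquad \Delta=\mathbb E_Pf-\mathbb E_Nf.$$

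By linear independence, $f$ ranges over all functions on the inputs. Stationarity gives $f=(2-\Delta)\eta+\text{const}$, where $\eta=P/(P+N)$. Hence $\Delta=(2-\Delta)\chi$, where

$$\chi=\sum_x(P(x)-N(x))\big(\eta(x)-\tfrac12\big)\ge0.$$

It follows that $2-\Delta=2/(1+\chi)>0$.

As $C\to\infty$, the ridge solution converges to an unregularized minimizer. It therefore eventually respects each of the finitely many strict inequalities between values of $\eta$, and so maximizes the AUC of the subtask. □

## 4. Regret analysis

### 4.1. Preliminaries and notations

For a positive function $g$, put

$$O(g)=|g-g'|\sum_i\min(b_i/g,\ b_i'/g').$$

**Lemma 2.** *If $IR\le R$, then for all $\lambda\ge0$ and all scorers $s$,*

$$V(\lambda)\le\tfrac12\mathbb E\,O(1+\lambda q),\tag{3}$$

$$\rho_1(s)\le\tfrac12\mathbb E\,O(q)+R\rho_q(s),\tag{4}$$

$$\rho_q(s)\le\tfrac12\mathbb E\Big[|q-q'|\sum_i\min(b_i,b_i')\Big]+R\rho_1(s).\tag{5}$$

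*Proof.* For positive $f$ and $g$, direct substitution gives

$$D_i^f=(gf'-g'f)\min(b_i/g,\ b_i'/g')+\theta D_i^g,\tag{6}$$

where $\theta=f'/g'$ if $b_i/g\ge b_i'/g'$, and $\theta=f/g$ otherwise.

The map $u\mapsto|u|-\sigma_iu$ is subadditive, positively homogeneous and lies between $0$ and $2|u|$. Apply it to Eq. (6) with $(f,g)=(1,q)$, and then with $(f,g)=(q,1)$. In both cases $0<\theta\le R$, which proves Eqs. (4) and (5).

Now take $f=1$ and $g=1+\lambda q$, and let $o_i$ be the first term on the right of Eq. (6). Then

$$D_i^1=o_i+\theta D_i^g,\qquad \lambda D_i^q=-o_i+(1-\theta)D_i^g,$$

with $0<\theta\le1$. So the $i$th bracket in Eq. (2) is at most $2|o_i|$. This proves Eq. (3). □

For $T>1$ and $|u|\le\ln T$, define

$$k_T(u)=\frac{(1-e^{-|u|})(T-e^{|u|})}{T-1}=\frac{T+1-e^{|u|}-Te^{-|u|}}{T-1}.$$

The next lemma is where the coupling of the subtasks enters.

**Lemma 3.** *If $g=\sum_ic_ib_i$ with $0<c\le c_i\le Tc$, then $O(g)\le k_T(\ln g-\ln g')$.*

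*Proof.* By symmetry, assume $t=g/g'\ge1$. Let $a=\sum_i(b_i-tb_i')_+$. Then

$$O(g)=(1-1/t)\sum_i\min(b_i,tb_i')=(1-1/t)(1-a).$$

We also have $\sum_i(tb_i'-b_i)_+=a+t-1$ and $\sum_ic_i(b_i-tb_i')=0$. Comparing the positive and negative terms of the last sum gives $Ta\ge a+t-1$. Thus $1-a\le(T-t)/(T-1)$. □

For a probability measure $\nu$ on $[0,\ln T]$, let

$$\mathcal E_T(\nu)=\frac12\iint k_T(u-v)\,d\nu(u)\,d\nu(v),\qquad \mathcal G(\nu)=\int e^u\,d\nu(u).$$

For $0\le A\le\ln T$, put

$$\tau=e^A/T,\qquad \ell=\frac1{1+A-\tau},\qquad p=\ell(1-\tau).$$

Let $\nu_{T,A}$ be the probability measure with an atom of mass $p$ at $0$ and density $\ell$ on $[0,A]$. The proof below is the usual equilibrium-measure argument. Measures of this shape also occur for the kernel $e^{-|u|}$, in the computation of the magnitude of an interval [8].

**Lemma 4.** *The measure $\nu_{T,A}$ satisfies*

$$G(T,A):=\mathcal G(\nu_{T,A})=\ell\tau(T-1),\qquad E(T,A):=\mathcal E_T(\nu_{T,A})=\frac12\Big(\frac{T+1}{T-1}-2\ell+p^2\Big).$$

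*It maximizes $\mathcal E_T-\kappa\mathcal G$ for $\kappa=\kappa(T,A):=p^2/G(T,A)$. For every $\kappa\ge0$, some $\nu_{T,A}$ maximizes $\mathcal E_T-\kappa\mathcal G$.*

*Proof.* Integration gives $G=p+\ell(e^A-1)=\ell\tau(T-1)$.

Put $L=\ln T$ and $W=\frac{T+1}{T-1}-k_T$. On $[-L,L]$, the function $W$ agrees with a continuous $L$-periodic function. Its Fourier coefficient at frequency $\omega\in(2\pi/L)\mathbb Z$ is

$$\frac1L\int_0^L\frac{e^u+Te^{-u}}{T-1}\,e^{-\mathrm i\omega u}\,du=\frac2{L(1+\omega^2)}>0.$$

So the form $\langle\alpha,\alpha\rangle=\iint W(u-v)\,d\alpha(u)\,d\alpha(v)$ is nonnegative on finite signed measures on $[0,L]$.

Write $\nu_*=\nu_{T,A}$ and $U(u)=\int W(u-v)\,d\nu_*(v)$. Integration gives

$$(T-1)U(u)=\begin{cases}2\ell(T-1)+\ell(2-\tau-1/\tau)e^u,&u\le A,\\ \ell(2-\tau-e^{-A})e^u+TGe^{-u},&u\ge A.\end{cases}$$

For $\kappa=\kappa(T,A)$ we have $(T-1)\kappa=\ell(1/\tau-2+\tau)$. Therefore

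$$U(u)+\kappa e^u=2\ell\cosh\big((u-A)_+\big).\tag{7}$$

Integrating against $\nu_*$ gives $\langle\nu_*,\nu_*\rangle=2\ell-p^2$, and hence the formula for $E$.

For any probability measure $\nu$,

$$(\mathcal E_T-\kappa\mathcal G)(\nu_*)-(\mathcal E_T-\kappa\mathcal G)(\nu)=\tfrac12\langle\nu-\nu_*,\nu-\nu_*\rangle+\int(U+\kappa e^u)\,d(\nu-\nu_*).$$

Both terms are nonnegative, the second because the function in Eq. (7) is smallest on $[0,A]$.

Finally, $\kappa(T,A)$ is continuous in $A$, with $\kappa(T,0)=1$ and $\kappa(T,L)=0$. This covers $\kappa\in[0,1]$. The point mass $\nu_{T,0}$ also minimizes $\mathcal G$, so it remains optimal for $\kappa>1$. □

### 4.2. Reduction to measures on an interval

Call $(T,\nu)$ *admissible* if $1<T<R$ and $\nu$ is a probability measure on $[0,\ln T]$. Define

$$\lambda(T,\nu)=\frac{R-1}{R-T}\,\mathcal G(\nu)-1>0.$$

**Theorem 2.**

- *(a) For every problem with $IR\le R$ and every $\lambda>0$, some admissible pair satisfies $\lambda(T,\nu)=\lambda$ and $V(\lambda)\le\mathcal E_T(\nu)$.*
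- *(b) Fix an admissible pair and $\epsilon>0$. For every sufficiently large $K$, there is a finitely supported $K$-class problem with $IR=R$ on which every scorer satisfies*

$$\rho_1+\lambda(T,\nu)\,\rho_q\ge\mathcal E_T(\nu)-\epsilon.$$

*Proof.* (a) We have $1+\lambda q=\sum_ic_ib_i$ with $c_i=1+\lambda K\pi_i$. Put

$$c=1+\lambda K\pi_{\min},\qquad T=\frac{1+R\lambda K\pi_{\min}}c.$$

Then $1<T<R$, $c\le c_i\le Tc$ and $(R-1)/(R-T)=c$. Let $\nu$ be the law of $\ln((1+\lambda q)/c)$. Since $\mathcal G(\nu)=(1+\lambda)/c$, we have $\lambda(T,\nu)=\lambda$. Eq. (3) and Lemma 3 give the bound.

(b) We build a problem on which Lemma 3 is tight for all pairs of inputs at once. By continuity, and because $\rho_q\le1$, we may assume that $T$ is rational and that $\nu$ has finitely many atoms $\ln\gamma_n$, with rational $\gamma_n\in(1,T)$ and rational masses $\mu_n$. Take one input $x_n$ for each atom.

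*The classes.* Assign to $x_n$ the window

$$I_n=[\phi_n-1,\ \phi_n],\qquad \phi_n=\frac{T(\gamma_n-1)}{(T-1)\gamma_n}\in(0,1).$$

Let $M$ be the measure with density $1$ on $[-1,0]$ and density $1/T$ on $(0,1]$. Then $M(I_n)=1/\gamma_n$. For $\gamma_n\ge\gamma_l$ we have

$$M(I_n\cap I_l)=1-\phi_n+\frac{\phi_l}T=\frac{T/\gamma_n-1/\gamma_l}{T-1},$$

and therefore

$$(\gamma_n-\gamma_l)\,M(I_n\cap I_l)=k_T(\ln\gamma_n-\ln\gamma_l).\tag{8}$$

Cut the union of the windows into cells, at $0$ and at all window endpoints. For a cell $S$, put $b_S(x_n)=\gamma_nM(S)$ if $S\subseteq I_n$, and $b_S(x_n)=0$ otherwise. Then $\sum_Sb_S(x_n)=1$.

The numbers $\sum_n\mu_nb_S(x_n)$ are positive rationals with sum 1. Let $K$ be a multiple of their common denominator, and write them as $K_S/K$. Split each cell $S$ into $K_S$ classes, each with

$$b_i=b_S/K_S,\qquad P_i(x_n)=K\mu_nb_i(x_n).$$

Each $P_i$ is a probability measure. Their balanced mixture is $(\mu_n)$, and the $b_i$ agree with Table 1.

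*The priors.* Call a class major if its cell lies in $[0,1]$, and minor otherwise. Give each major class $R$ times the prior of a minor class. Let $z=\sum_{i\text{ major}}b_i$ and $\bar z=\mathbb Ez$, so that $\bar z$ is the fraction of major classes. Since $z(x_n)=\gamma_n\phi_n/T$,

$$\gamma_n=1+(T-1)z(x_n),\qquad q=\frac{1+(R-1)z}{1+(R-1)\bar z}.$$

It follows that

$$\lambda:=\lambda(T,\nu)=\frac{(T-1)(1+(R-1)\bar z)}{R-T},\qquad 1+\lambda q(x_n)=\frac{R-1}{R-T}\,\gamma_n.$$

*The regret.* Consider a pair $(x_n,x_l)$ and a class whose cell lies in $I_n\cap I_l$. The ratio $b_i/(1+\lambda q)$ is the same at both inputs, so $D_i^{1+\lambda q}=0$. The corresponding bracket in Eq. (2) equals $2|b_i(x_n)-b_i(x_l)|$. By Eq. (8), these brackets sum to $2k_T(\ln\gamma_n-\ln\gamma_l)$. All other brackets are nonnegative, so $V(\lambda)\ge\mathcal E_T(\nu)$.

*Other values of $K$.* Use the construction with the largest allowed multiple $K_1\le K$. Add $K-K_1$ minor classes, all supported on one new input. An optimal score for an old class can place this input last, and the old classes carry weight at least $K_1/K$ under both the uniform weights and the priors. By Eq. (1), $\rho_1$ and $\rho_q$ are therefore at least $(K_1/K)^2$ times their values for the scorer restricted to the old problem. This factor tends to 1. □

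### 4.3. The price of each criterion

Define

$$\Lambda(R)=\frac{R+1}{2(R-1)}-\frac1{\ln R}.$$

**Theorem 3.** *If $IR\le R$, every scorer satisfies*

$$Reg_M\le\Lambda(R)+R\cdot Reg_{macro}+\frac1K.$$

*For every $\epsilon>0$ and all large $K$, there is a problem with $IR=R$ on which every maximizer of $AUC_{macro}$ has $Reg_M\ge\Lambda(R)-\epsilon$.*

*Proof.* Lemma 4 with $A=\ln T$ gives $\max_\nu\mathcal E_T(\nu)=\Lambda(T)$, attained by the uniform measure. The upper bound follows from Eq. (4), Lemma 3 with $g=q$ and $T=R$, and Lemma 1.

For the lower bound, apply Theorem 2(b) to the uniform measure, with $T$ close to $R$. A maximizer of $AUC_{macro}$ has $\rho_q=0$. □

For the reverse direction, define $\Psi(R)=\xi^2$, where $\xi\in(0,1)$ solves

$$(R-1)(1-\xi)^3(1+3\xi)=12\xi^2.\tag{9}$$

The left side decreases from $R-1$ to $0$ and the right side increases from $0$, so there is exactly one solution.

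**Theorem 4.** *If $IR\le R$, every scorer satisfies*

$$Reg_{macro}\le\Psi(R)+R\cdot Reg_M+\frac1K.$$

*For every $\epsilon>0$ and all large $K$, there is a problem with $IR=R$ on which every maximizer of $AUC_M$ has $Reg_{macro}\ge\Psi(R)-\epsilon$.*

*Proof.* Write $q=K\pi_{\min}(1+(R-1)z)$. Then $z=\sum_iz_ib_i$ with constants $z_i\in[0,1]$, so $\sum_i\min(b_i,b_i')\le1-|z-z'|$. Since $\mathbb Eq=1$, the first term on the right of Eq. (5) is at most

$$F(z)=\frac{H(z)}{\bar z+1/(R-1)},\qquad H(z)=\tfrac12\mathbb E\big[|z-z'|(1-|z-z'|)\big],\quad \bar z=\mathbb Ez.$$

We claim that the maximum of $F$ over all laws on $[0,1]$ is $\xi^2$. Replacing $z$ by $1-z$ preserves $H$, so we may assume $\bar z=y^2/2$ with $y\in[0,1]$. If $Z$ is the quantile function of $z$, then

$$H(z)=\int_0^1\big[(2v-1)Z(v)-Z(v)^2\big]dv+\bar z^2.$$

For fixed $\bar z$, this is a constant minus $\int_0^1(Z(v)-(v-1+y))^2dv$. Among nonnegative functions, that integral is minimized by $Z(v)=(v-1+y)_+$, which is a quantile function with the required mean. Thus

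$$H(z)-\xi^2\bar z\le\frac{y^2}2-\frac{2y^3}3+\frac{y^4}4-\frac{\xi^2y^2}2,$$

with equality for this $Z$. The right side has derivative $y((1-y)^2-\xi^2)$, so it is largest at $y=1-\xi$. By Eq. (9), its value there is

$$\frac{(1-\xi)^3(1+3\xi)}{12}=\frac{\xi^2}{R-1}.$$

This proves the claim, and Lemma 1 gives the upper bound.

For the lower bound, take an extremal $z$ and let $\nu_T$ be the law of $\ln(1+(T-1)z)$. As $T\downarrow1$,

$$\frac{\mathcal E_T(\nu_T)}{T-1}\to H(z),\qquad \frac{\lambda(T,\nu_T)}{T-1}\to\bar z+\frac1{R-1}.$$

So $\mathcal E_T(\nu_T)/\lambda(T,\nu_T)\to\xi^2$. Fix $T$ close to 1 and apply Theorem 2(b) with tolerance $\epsilon\lambda(T,\nu_T)/2$. A maximizer of $AUC_M$ has $\rho_1=0$, and hence $\rho_q\ge\xi^2-\epsilon$. □

**Corollary 1.** *For every $R>1$ we have $\Lambda(R)<\Psi(R)$. As $R\to\infty$, $\Lambda(R)\to\frac12$ and $\Psi(R)\to1$.*

*Proof.* The limits follow from the definitions. Put $x=\frac12\ln R$. Then $\Lambda=\frac12(\coth x-1/x)$, which is increasing and smaller than both $x/6$ and $1/2$. With $u=6\xi^2$, Eq. (9) reads $u\coth x=1+8\xi^3-3\xi^4$.

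If $\xi\le8/15$, then $u\coth u<1+u^2/3=1+12\xi^4\le u\coth x$. Hence $x<u$ and $\Lambda<\xi^2$.

If $8/15<\xi\le1/\sqrt2$, then Eq. (9) gives $R<78$, and $\Lambda(78)<0.2835<(8/15)^2$.

If $\xi>1/\sqrt2$, then $\Lambda<1/2<\xi^2$. □

### 4.4. The trade-off between the criteria

For $0<r\le1$, define

$$\Phi_R(r)=\sup_{1<T<R,\ 0\le A\le\ln T}\Big\{E(T,A)-r\Big(\frac{R-1}{R-T}\,G(T,A)-1\Big)\Big\},$$

where $E$ and $G$ are the explicit functions of Lemma 4. Taking $A=0$ and $T\downarrow1$ shows that $\Phi_R\ge0$.

**Theorem 5.** *Let $0<r\le1$.*

- *(a) Every problem with $IR\le R$ has a scorer of the form $s_i=s_i^{\lambda_i}$ such that*
$$Reg_{macro}\le r+\frac2K,\qquad Reg_M\le\Phi_R(r)+\frac2K.$$
- *(b) For every $\epsilon>0$ there is $\delta>0$ with the following property. For all large $K$, there is a problem with $IR=R$ on which every scorer with $Reg_{macro}\le r+\delta$ has $Reg_M\ge\Phi_R(r)-\epsilon$.*

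*Proof.* (a) Combine Theorem 2(a) with Lemma 4 for $\kappa=r(R-1)/(R-T)$. This gives

$$V(\lambda)\le\Phi_R(r)+\lambda r\qquad\text{for all }\lambda>0.\tag{10}$$

Start with $\lambda_1=\dots=\lambda_K=0$, where $\rho_1=0$. If $\rho_q\le r$ there, Lemma 1 finishes the proof.

Otherwise, cycle through the classes, raising one $\lambda_i$ by $1/K$ at each step. Each step changes $\rho_q$ by at most $1/K$. Testing Eq. (2) on the true posterior shows that $V\le1$. Hence $\rho_q(s^\lambda)\le1/\lambda$, and eventually $\rho_q\le r$.

Let $s$ be the scorer just before this first happens. Then $r<\rho_q(s)\le r+1/K$, and all $\lambda_i$ lie in $\{\lambda,\lambda+1/K\}$ for some $\lambda\ge0$. The minimum of $\rho_{1,i}+\lambda\rho_{q,i}$ is nondecreasing in $\lambda$, so

$$\rho_1(s)+\lambda\rho_q(s)\le\sum_i\big(\rho_{1,i}(s)+\lambda_i\rho_{q,i}(s)\big)\le V\big(\lambda+\tfrac1K\big)\le\Phi_R(r)+\lambda r+\frac rK.$$

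Thus $\rho_1(s)\le\Phi_R(r)+1/K$. Apply Lemma 1.

(b) Choose $(T,A)$ within $\epsilon/3$ of the supremum. Apply Theorem 2(b) to $\nu_{T,A}$ with tolerance $\epsilon/3$, and take $\delta=\epsilon/(3\lambda(T,\nu_{T,A}))$. □

For unrestricted imbalance, the trade-off is given by $\Phi_\infty=\sup_R\Phi_R$, which has a closed form.

**Theorem 6.** *For every $A\ge0$,*

$$\Phi_\infty\Big(\frac{e^{-A}}{1+A}\Big)=\frac{e^{-A}}{1+A}+\frac{A^2-2}{2(1+A)^2}.\tag{11}$$

*Consequently, the following hold for every problem.*

- *(a) Some scorer has $\max(Reg_M,Reg_{macro})\le(\sqrt2-1)e^{-\sqrt2}+2/K$.*
- *(b) Let $A_1\approx1.6783$ be the positive root of $e^A=2(1+A)$. Every scorer satisfies*
$$Reg_M(s)+Reg_{macro}(s)\le\frac{A_1^2}{2(1+A_1)^2}+\frac2K+\big(\max J_1-J_1(s)\big).$$

*The two constants are approximately $0.1007$ and $0.1963$. Neither can be lowered.*

*Proof.* Put $r=e^{-A}/(1+A)$. For fixed $T$, the factor $(R-1)/(R-T)$ decreases to 1 as $R\to\infty$. With Lemma 4, this gives

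$$\Phi_\infty(r)=r+\sup_{T>1,\ \nu}\{\mathcal E_T(\nu)-r\,\mathcal G(\nu)\}.$$

As $T\to\infty$ with $A$ fixed,

$$E(T,A)\to\frac{A^2}{2(1+A)^2},\qquad G(T,A)\to\frac{e^A}{1+A},\qquad \kappa(T,A)\to r.$$

This proves "$\ge$" in Eq. (11).

Conversely, fix $T_0$ and a probability measure $\nu$ on $[0,\ln T_0]$. The kernel $k_T$ is nondecreasing in $T$. So for $T\ge\max(T_0,e^A)$, Lemma 4 gives

$$\mathcal E_{T_0}(\nu)-\kappa(T,A)\,\mathcal G(\nu)\le E(T,A)-\kappa(T,A)\,G(T,A).$$

Letting $T\to\infty$ proves "$\le$".

At $A=\sqrt2$, Eq. (11) gives $\Phi_\infty(r)=r=(\sqrt2-1)e^{-\sqrt2}$. Part (a) and its optimality now follow from the two parts of Theorem 5.

At $A=A_1$, Eqs. (10) and (11) give

$$V(1)\le\Phi_\infty(r)+r=\frac{A_1^2}{2(1+A_1)^2}.$$

Since $\rho_1(s)+\rho_q(s)=V(1)+\max J_1-J_1(s)$, Lemma 1 proves (b). For its optimality, let $T\to\infty$ with $R=T^2$. Then $\lambda(T,\nu_{T,A_1})\to1$, and $E(T,A_1)$ tends to the stated constant. Theorem 2(b) therefore gives problems on which every scorer has total regret at least this constant minus $\epsilon$. □

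### 4.5. A fixed number of classes

Large losses do not require many classes. The next value is already $1/3$ at $K=3$.

**Theorem 7.** *Fix $K\ge2$. The supremum of $Reg_M$, over all $K$-class problems and all maximizers of $AUC_{macro}$, equals $\frac12-\frac1{K(K-1)}$.*

*Proof.* Let classes 1 and 2 have the two largest priors. By symmetry, consider a pair of inputs with $t=q/q'\ge1$. A maximizer of $AUC_{macro}$ has $\sigma_iD_i^q=|D_i^q|$ almost surely. So only the classes in $B=\{i:b_i'<b_i\le tb_i'\}$ contribute to $\rho_1$, and

$$\frac12\sum_i\big(|D_i^1|-\sigma_iD_i^1\big)\le\sum_{i\in B}(b_i-b_i')=\sum_{i\in B,\ j\notin B}(b_ib_j'-b_jb_i').\tag{12}$$

We claim that this is at most $\sum^*b_ib_j'$, where the sum runs over ordered pairs $i\ne j$ other than $(1,2)$ and $(2,1)$.

Bound each term of Eq. (12) with $\{i,j\}\ne\{1,2\}$ by $b_ib_j'$. At most one term remains, with $a\in B$, $c\notin B$ and $\{a,c\}=\{1,2\}$. It is at most $b_a'(tb_c'-b_c)$. Since $\sum_j\pi_j(b_j-tb_j')=0$,

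$$\pi_c(tb_c'-b_c)\le\sum_{j\notin B,\ j\ne c}\pi_jb_j\le\pi_c\sum_{j\notin B,\ j\ne c}b_j.$$

The remaining term is thus covered by the pairs $(j,a)$ with $j\notin B$ and $j\ne c$, none of which has been used. This proves the claim.

The sum $\sum^*$ is symmetric in $X$ and $X'$, and its expectation is $(K(K-1)-2)/K^2$. Hence $\rho_1\le(K(K-1)-2)/(2K^2)$, and Lemma 1 gives the upper bound.

For the lower bound, let $K\ge3$ and let $\delta>0$ be small. Give inputs $x_1,\dots,x_K$ probabilities proportional to $\delta,\dots,\delta^K$. Define the true posterior by

$$\eta_i(x_j)=j\delta^{K+1}\quad(2\le i<K,\ j\ge i),\qquad \eta_K(x_1)=\delta^K,\qquad \eta_K(x_K)=\tfrac12.$$

All other values of $\eta_2,\dots,\eta_K$ are zero, and $\eta_1$ takes the remaining mass.

As $\delta\to0$, each $P_i$ concentrates on $x_i$, so the optimal $AUC_M$ tends to 1. However, $\eta_i(x_j)>\eta_i(x_i)$ for all $i<j$ except $(i,j)=(1,K)$. Every maximizer of $AUC_{macro}$ respects these inequalities. So $\binom K2-1$ of its $K(K-1)$ terms $AUC(i|j)$ tend to zero. □

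## 5. Numerical values and consequences

The tables evaluate the formulas above. They give worst cases as $K\to\infty$, and no experiments on benchmark data are reported.

**Table 2: The price of optimizing one criterion**

| $R$ | 2 | 10 | 100 | 1000 | $\infty$ |
|---|---|---|---|---|---|
| $AUC_M$ lost by maximizing $AUC_{macro}$ | 0.057 | 0.177 | 0.293 | 0.356 | 0.5 |
| $AUC_{macro}$ lost by maximizing $AUC_M$ | 0.062 | 0.243 | 0.530 | 0.747 | 1 |

**Table 3: Best regret pairs that can be guaranteed at any imbalance**

| $A$ | 0 | 0.5 | 1 | $\sqrt2$ | 2 | 3 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $Reg_M$ | 0 | 0.015 | 0.059 | 0.101 | 0.156 | 0.231 | 0.5 |
| $Reg_{macro}$ | 1 | 0.404 | 0.184 | 0.101 | 0.045 | 0.012 | 0 |

The curve is steep near the $AUC_M$ optimum. Giving up about $0.015$ of $AUC_M$ lowers the worst-case $AUC_{macro}$ regret from $1$ to about $0.404$.

The losses in Table 2 occur for the algorithms of Ref. [2]. For rational $R$, the problems of Theorem 2(b) have rational probabilities, so they are finite training sets with repeated inputs. Under the conditions of Theorem 1, $ELM_{macro}^{AUC}$ can therefore trail $ELM_M^{AUC}$ in training $AUC_M$ by $\Lambda(R)-\epsilon$. Under the same conditions, it never trails by more than $\Lambda(R)+1/K$. The reverse statement holds with $\Psi(R)$.

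## 6. Conclusion and future work

We have determined the worst-case conflict between $AUC_M$ and $AUC_{macro}$ at every imbalance ratio, in the limit of many classes. The true posterior can lose almost $1/2$ of $AUC_M$, which supports the concern of Ref. [2] about $AUC_{macro}$. The loss in the opposite direction is larger still. Intermediate weights in the unified objective remove most of the conflict, and equal mixing gives the best possible guarantee on the sum of the regrets.

Three questions remain. The first is the exact trade-off when both $K$ and $R$ are fixed, since the terms $1/K$ and $2/K$ matter for few classes. The second is the trade-off among scorers restricted to a narrow hidden layer. The third is how much of the worst-case conflict appears in real datasets.
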